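# The Worst-Case Residual Order of a Hybrid Viscosity Method with Nonincreasing Weights and Oscillating or Vanishing Implicit Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yazdi and Hashemi Sababe proved strong convergence of a hybrid viscosity method in Hilbert space, assuming that the parameter $t_n$ of its implicit step has bounded variation and stays away from zero. We show that convergence needs neither assumption, and we determine the cost of dropping them. Consider one nonexpansive mapping, a $\kappa$-contraction, and resolvent parameters in a fixed compact subinterval of $(0,\infty)$. Let the viscosity weights be any nonincreasing null sequence with divergent sum, and let $t_n\in[b_n,1]$, where $\{b_n\}\subset(0,1)$ is any nonincreasing sequence. Then the smallest residual within $N$ iterations has worst-case order exactly $K(N)^{-\arccos(\kappa)/\pi}$, where $K$ is an explicit counting function. Harmonic weights give the best order in this class. With these weights the order is a power of $\log\log N$ for constant $b_n$, and a power of the iterated logarithm $\log^*N$ for $b_n=2^{-n-1}$. The latter order persists when all bounded variation conditions are retained.

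*Mathematics subject classification:* 47H09, 47J25, 65J15, 65K15.

*Key words:* Viscosity approximation, Implicit rule, Equilibrium problem, Lower bound, Rate of convergence.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. We write $Fix(T)$ for the fixed point set of a mapping $T$. A $\kappa$-contraction is a $\kappa$-Lipschitz mapping $f:C\to C$ with $0\le\kappa<1$. For a bifunction $\phi:C\times C\to\mathbb R$, the solution set of the equilibrium problem is
$$EP(\phi)=\{x\in C:\phi(x,y)\ge0\text{ for all }y\in C\}.$$

Let $A,B:C\to H$ be $\alpha$- and $\beta$-inverse strongly monotone, and let $\nu\in(0,2\alpha)$, $\mu\in(0,2\beta)$. Ceng, Wang and Yao [5] reduced the general system of variational inequalities for $A$ and $B$ to the fixed point problem for
$$G=P_C(I-\nu A)P_C(I-\mu B).$$

In 2007, Takahashi and Takahashi [18] combined Moudafi's viscosity method [13] with the resolvents $Q_r$ of $\phi$ in the scheme
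$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)TQ_{r_n}x_n .$$
Implicit viscosity rules were later studied by Ke and Ma [12] and by Cai, Shehu and Iyiola [4]. Yazdi and Hashemi Sababe [19] brought these ingredients together in the method
$$
\begin{cases}
u_n=t_nx_n+(1-t_n)y_n,\quad v_n=Q_{r_n}u_n,\quad y_n=Gv_n,\\
x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T_ny_n,\qquad n\ge0.
\end{cases}\tag{1.1}
$$
Their mappings $T_n:C\to C$ are nonexpansive and satisfy the summability and fixed point conditions of Aoyama et al. [1]. They proved strong convergence to a point of $\Gamma=\bigcap_nFix(T_n)\cap Fix(G)\cap EP(\phi)$, assumed nonempty, under the conditions

$(B_1)$ $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$;

$(B_2)$ $\inf r_n>0$ and $\sum|r_{n+1}-r_n|<\infty$;

$(B_3)$ $t_n\le1$, $\inf t_n>0$ and $\sum|t_{n+1}-t_n|<\infty$.

Recently, Sulaver [16] removed the variation conditions and the bound $\inf t_n>0$ when the $T_n$ are $W$-mappings, and obtained rates under error bounds. That argument uses a descent inequality for $W$-mappings which general nonexpansive mappings do not satisfy. For constant $t_n$, $r_n$, $T_n$ and suitable weights, the $O(1/n)$ residual estimate of Sabach and Shtern [14] applies to the composite mapping in (1.1). Firmino and Leuştean [9] obtained rates for viscosity iterations with resolvent-type families under summability conditions on the variation of the parameters.

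In this paper we determine how far $(B_3)$ can be weakened. Theorem 3.1 shows that strong convergence holds for all $t_n\in(0,1]$, with no variation condition on $r_n$. Our main result, Theorem 3.2, concerns one nonexpansive mapping and $r_n$ in a compact subinterval of $(0,\infty)$. It gives matching upper and lower bounds on the best residual for every nonincreasing $\{\alpha_n\}$ satisfying $(B_1)$, every nonincreasing lower bound $b_n<1$ on $t_n$, and every $\kappa\in[0,1)$.

The resulting orders can be extremely slow. Take $\alpha_n=1/(n+2)$ and constant $r_n$, and allow all $t_n\in[2^{-n-1},1]$ of total variation at most $2$. The number of iterations needed to guarantee a residual $\varepsilon$ is then a tower of twos whose height has order $\varepsilon^{-\pi/\arccos\kappa}$.

## 2. Preliminaries

As in [19], we assume that $\phi(x,x)=0$, that $\phi(x,y)+\phi(y,x)\le0$, that $\limsup_{t\downarrow0}\phi(tz+(1-t)x,y)\le\phi(x,y)$, and that $\phi(x,\cdot)$ is convex and lower semicontinuous, for all $x,y,z\in C$.

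**Lemma 2.1** ([3, 6]). *For $r>0$ and $u\in H$, exactly one point $v=Q_ru\in C$ satisfies $\phi(v,y)+r^{-1}\langle y-v,v-u\rangle\ge0$ for all $y\in C$. The mapping $Q_r$ is firmly nonexpansive, and $Fix(Q_r)=EP(\phi)$.*

The definition gives $v=Q_s(v+\frac sr(u-v))$. Hence
$$\|Q_su-Q_ru\|\le|1-s/r|\,\|u-Q_ru\|.\tag{2.1}$$

**Lemma 2.2** ([11]). *If $V:C\to C$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Vx_n\to0$, then $Vx=x$.*

Fix $\alpha,\beta,\nu,\mu,\kappa$ as above, together with $0<a\le a'$ and $b\in(0,1)$. Put
$$\theta=\frac{\arccos\kappa}{\pi}\in(0,\tfrac12].$$
Unless stated otherwise, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on these fixed numbers. For a nonexpansive $T:C\to C$, define the residual
$$R(x)=\|x-Tx\|+\|x-Gx\|+\|x-Q_ax\|.$$
It is $6$-Lipschitz and vanishes exactly on $Fix(T)\cap Fix(G)\cap EP(\phi)$.

**Definition 2.1.** A *problem* is a choice of $H,C,\phi,A,B,\{T_n\},f$ and $x_0\in C$ as above. It is *normalized* if some $p\in\Gamma$ satisfies $\|x_0-p\|\le1$ and $\|f(p)-p\|\le1-\kappa$.

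Every problem with $\Gamma\neq\emptyset$ can be normalized by scaling. The set $X=\{x\in C:\|x-p\|\le1\}$ is then invariant under $f,T_n,G$ and $Q_r$. If $V:X\to X$ is nonexpansive and $\bar z=\sum\lambda_iz_i$ is a convex combination of points of $X$, then
$$\|V\bar z-\bar z\|^2=\sum\lambda_i\big(\|V\bar z-z_i\|^2-\|\bar z-z_i\|^2\big)\le4\sum\lambda_i\|z_i-Vz_i\|.\tag{2.2}$$

Write $\Lambda(m,n)=\sum_{l=m}^{n-1}\alpha_l$ and $\Pi(m,n)=\prod_{l=m}^{n-1}(1-\alpha_l)$. When $\{\alpha_n\}$ is nonincreasing and satisfies $(B_1)$, we associate with an integer $m\ge0$ and a number $\sigma>0$ the integers
$$m'=\min\{n\ge m:\alpha_n\le\sigma^2\},\qquad m^+=\min\{n>m':\Lambda(m',n)\ge1\}.\tag{2.3}$$
They satisfy
$$m^+-m'\ge\sigma^{-2},\qquad \alpha_{m^+}\le\sigma^2,\qquad1\le\Lambda(m',m^+)\le2.\tag{2.4}$$

**Definition 2.2.** Let $\{b_n\}\subset(0,b]$ be nonincreasing. The *checkpoints* are $m_0=0$ and $m_{j+1}=m_j^+$, where (2.3) is used with $\sigma=\alpha_{m_j}b_{m_j}$. We set
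$$K(N)=\#\{j\ge0:m_j\le N\}.$$

The rule that sends $m_j$ to $m_{j+1}$ is a nondecreasing function of $m_j$.

## 3. Main Results

**Theorem 3.1.** *Let the nonexpansive mappings $T_n:C\to C$ converge to $T$ uniformly on bounded sets, with $Fix(T)=\bigcap_nFix(T_n)$ and $\Gamma\ne\emptyset$. Assume $(B_1)$, and let $t_n\in(0,1]$ and $r_n\ge a$ be arbitrary. Then the sequence (1.1) converges strongly to the point $q=P_\Gamma f(q)$.*

**Theorem 3.2.** *Let $\{\alpha_n\}$ be nonincreasing and satisfy $(B_1)$, and let $\{b_n\}\subset(0,b]$ be nonincreasing. Define*
$$E(N)=\sup\ \min_{0\le n\le N}R(x_n),$$
*where the supremum is over all normalized problems with $T_n=T$ and all sequences $t_n\in[b_n,1]$, $r_n\in[a,a']$. Then*
$$E(N)\asymp K(N)^{-\theta}\qquad(N\ge0),$$
*with constants independent of $N$, $\{\alpha_n\}$ and $\{b_n\}$. The lower bound already holds for $\|x_n-Tx_n\|$, with $C=H$, $A=B=0$, $r_n=a$, $T$ linear and $f$ affine.*

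The proofs use five lemmas. The first three give the upper bounds, and the last two construct the examples.

For $x\in C$, the mapping $y\mapsto GQ_{r_n}(t_nx+(1-t_n)y)$ is a $(1-t_n)$-contraction. Denote its fixed point by $S_nx$, so that $y_n=S_nx_n$. Then $S_n$ is nonexpansive and fixes $\Gamma$. In particular, the iterates of a normalized problem stay in $X$. Put
$$d_n=\|x_n-y_n\|+\|u_n-v_n\|+\|v_n-y_n\|.$$
Parts (i) and (ii) of the next lemma are essentially [16, Lemma 4.1].

**Lemma 3.1.** *For a normalized problem with $t_n\in(0,1]$ and $r_n\ge a$:*

(i) $d_n^2\lesssim\|x_n-p\|^2-\|y_n-p\|^2\le\|x_n-p\|^2-\|x_{n+1}-p\|^2+\alpha_n$;

(ii) $\|x_n-Gx_n\|+\|x_n-Q_ax_n\|\le7d_n$;

(iii) $\|S_nz-z\|\le\frac{r_n}{at_n}(\|z-Gz\|+\|z-Q_az\|)$ *for $z\in C$.*

*Proof.* (i) Each of the four factors $V$ of $G$ satisfies
$$\|Vx-Vy\|^2\le\|x-y\|^2-4c_0\|(x-Vx)-(y-Vy)\|^2,$$
where $4c_0=\min\{1,2\alpha/\nu-1,2\beta/\mu-1\}$. Adding these inequalities gives $\|y_n-p\|^2\le\|v_n-p\|^2-c_0\|v_n-y_n\|^2$. Moreover,
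$$\|v_n-p\|^2+\|u_n-v_n\|^2\le\|u_n-p\|^2=t_n\|x_n-p\|^2+(1-t_n)\|y_n-p\|^2-t_n(1-t_n)\|x_n-y_n\|^2.$$
Set $e=\|u_n-v_n\|+\|v_n-y_n\|$, so that $e\ge t_n\|x_n-y_n\|$. Then
$$\|x_n-p\|^2-\|y_n-p\|^2\ge(1-t_n)\|x_n-y_n\|^2+\frac{c_0e^2}{2t_n}\ge\frac{c_0}2\max\{\|x_n-y_n\|^2,e^2\}.$$
The second inequality in (i) follows from $\|x_{n+1}-p\|^2\le\alpha_n+\|y_n-p\|^2$.

(ii) Both $\|x_n-u_n\|$ and $\|x_n-v_n\|$ are at most $d_n$. Also $\|v_n-Gv_n\|\le d_n$, and $\|u_n-Q_au_n\|\le2d_n$ by (2.1). The claim follows because $I-G$ and $I-Q_a$ are $2$-Lipschitz.

(iii) The contraction principle gives $\|S_nz-z\|\le t_n^{-1}\|GQ_{r_n}z-z\|$. By (2.1), $\|Q_{r_n}z-z\|\le(r_n/a)\|Q_az-z\|$. □

The next lemma uses an ergodic mean in place of an estimate of $\|x_{n+1}-x_n\|$. The averaging idea goes back to Baillon [2]; see also [15].

**Lemma 3.2.** *Consider a normalized problem under the hypotheses of Theorem 3.1. Put $c=(1-\kappa^2)/2$ and*
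$$\rho_m=\alpha_m+\sum_{n\ge m}|\alpha_{n+1}-\alpha_n|+\sup_{n\ge m,\ x\in X}\|T_nx-Tx\|.$$
*Suppose $\Lambda(m,k)\ge1$, and let $\Omega=\prod_{n=m}^{k-1}(1-c\alpha_n)\le e^{-c}$. There is $\bar x\in X$ with $R(\bar x)\lesssim\rho_m^{1/4}$ such that, for every $z\in X$,*
$$
\begin{aligned}
\|x_k-z\|^2\le{}&\Omega\|x_m-z\|^2+(1-\Omega)\Big(\frac2c\langle f(z)-z,\bar x-z\rangle-\|\bar x-z\|^2\Big)\\
&+O\Big(\rho_m+\max_{m\le n<k}\frac{\|T_nS_nz-z\|}{\alpha_n}\Big).
\end{aligned}\tag{3.1}
$$

*Proof.* For $m\le n<k$, let
$$\lambda_n=\frac{c\alpha_n}{1-\Omega}\prod_{l=n+1}^{k-1}(1-c\alpha_l),\qquad \bar x=\sum\lambda_nx_n.$$
These weights sum to one. The product is monotone in $n$, so the weights, extended by zero, have total variation $O(\rho_m)$. Thus, for every bounded function $g$ on $X$,
$$\Big|\sum\lambda_n\big(g(x_{n+1})-g(x_n)\big)\Big|\lesssim\rho_m\sup_X|g|.\tag{3.2}$$

Lemma 3.1(i) and (3.2) give $\sum\lambda_nd_n^2\lesssim\rho_m$. By (2.2) and Lemma 3.1(ii), $\|V\bar x-\bar x\|^2\lesssim\rho_m^{1/2}$ for $V=G$ and $V=Q_a$. For $V=T$, use the identity in (2.2), and replace $\|T\bar x-x_n\|^2$ by $\|T\bar x-x_{n+1}\|^2$ by means of (3.2). This gives
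$$\|T\bar x-\bar x\|^2\le O(\rho_m)+4\sum\lambda_n\|x_{n+1}-Tx_n\|\lesssim\rho_m+\rho_m^{1/2},$$
because $\|x_{n+1}-Tx_n\|\le d_n+3\rho_m$. Since $R\le6$ on $X$, we obtain $R(\bar x)\lesssim\rho_m^{1/4}$.

Now put $a_n=\|x_n-z\|^2$ and $g(x)=\langle f(z)-z,x-z\rangle$. From $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$ and convexity,
$$
\begin{aligned}
a_{n+1}&\le\alpha_n\kappa^2a_n+(1-\alpha_n)\|T_nS_nx_n-z\|^2+2\alpha_ng(x_{n+1})\\
&\le(1-c\alpha_n)a_n+c\alpha_n\Big(\frac2cg(x_{n+1})-a_n\Big)+4\|T_nS_nz-z\|.
\end{aligned}
$$
Iterate this inequality, and use (3.2) and $\sum\lambda_na_n\ge\|\bar x-z\|^2$ to get (3.1). □

The exponent $\theta$ enters through the following estimate. Sublinear bounds of this kind for Galerkin solutions on nested subspaces are due to Feischl [7] and to Feischl and Niederkofler [8]. We need convex sets and the precise exponent.

**Lemma 3.3.** *Let $X\supset X_0\supset X_1\supset\cdots$ be nonempty closed convex sets, and let $q_j=P_{X_j}f(q_j)$. Put $g_j=q_j-f(q_j)$ and*
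$$D_j=\|q_{j+1}-q_j\|^2+\langle g_j,q_{j+1}-q_j\rangle .$$
*Both terms of $D_j$ are nonnegative, and $\sum_{j<K}D_j\lesssim K^{1-2\theta}$ for $K\ge1$.*

*Proof.* The projection inequality gives $\langle g_j,x-q_j\rangle\ge0$ for $x\in X_j$. Write
$$1-(1-z)^{2\theta}=\sum_{h\ge1}c_hz^h.$$
Then $c_h\ge0$, $\sum c_h=1$ and $c_1=2\theta$. If $\theta<1/2$, then $c_h\lesssim h^{-1-2\theta}$, and if $\theta=1/2$, then $c_h=0$ for $h\ge2$. In both cases $\sum c_h\min\{h,K+1\}\lesssim K^{1-2\theta}$.

Extend $(q_0,\dots,q_K)$ periodically to a sequence $\mathbf q$. Put $\mathbf f=(f(q_j))$, $\mathbf g=\mathbf q-\mathbf f$ and $(\mathcal D\mathbf q)_j=\sum_hc_h(q_j-q_{j+h})$. Inner products of periodic sequences are sums over $0\le j\le K$. The number $\langle g_j,q_{j+h}-q_j\rangle$ is nonnegative if $j+h\le K$, and is at least $-4$ for the other $\min\{h,K+1\}$ indices $j$. Therefore
$$\langle\mathbf g,\mathcal D\mathbf q\rangle+2\theta\sum_{j<K}\langle g_j,q_{j+1}-q_j\rangle\lesssim K^{1-2\theta}.\tag{3.3}$$

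Let $\mathcal E(\mathbf q)=\langle\mathbf q,\mathcal D\mathbf q\rangle=\frac12\sum_{h,j}c_h\|q_{j+h}-q_j\|^2$. Since $f$ is a $\kappa$-contraction, $\mathcal E(\mathbf f)\le\kappa^2\mathcal E(\mathbf q)$.

Apply the unitary discrete Fourier transform in the complexification of $H$, with frequencies $\omega\in(-\pi,\pi]$. The multiplier of $\mathcal D$ is $\lambda(\omega)=(1-e^{\mathrm i\omega})^{2\theta}$. It vanishes at $0$. For $\omega\ne0$, concavity of the cosine on $[0,\theta\pi]$ gives
$$s(\omega):=\frac{\operatorname{Re}\lambda(\omega)}{|\lambda(\omega)|}=\cos\big(\theta(\pi-|\omega|)\big)\ge\kappa+(1-\kappa)\frac{|\omega|}\pi .$$
Summing over $\omega\ne0$, we have $\mathcal E(\mathbf q)=\sum|\lambda|s\|\hat q\|^2$ and
$$\langle\mathbf f,\mathcal D\mathbf q\rangle\le\mathcal E(\mathbf f)^{1/2}\Big(\sum\frac{|\lambda|}s\|\hat q\|^2\Big)^{1/2}\le\frac12\mathcal E(\mathbf q)+\frac\kappa2\sum|\lambda|\|\hat q\|^2.$$
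Consequently, since $1+2\theta\le2$,
$$\langle\mathbf g,\mathcal D\mathbf q\rangle\ge\frac12\sum|\lambda|(s-\kappa)\|\hat q\|^2\gtrsim\sum|\omega|^{1+2\theta}\|\hat q\|^2\gtrsim\sum_{j<K}\|q_{j+1}-q_j\|^2.$$
Together with (3.3), this proves the lemma. □

The matching example comes from a Wiener–Hopf factorization. A related power-weighted Fourier example for Galerkin methods appears in [10]. Let $P_k$ be the projection of $\ell^2=\ell^2(\{1,2,\dots\})$ onto the coordinates $l\ge k$.

**Lemma 3.4.** *Let $K\ge1$ and $h=K^{-\theta}$. There are an affine $\kappa$-contraction $F$ of real $\ell^2$ and vectors $q^1,\dots,q^{K+1}$ such that*
$$\|F(0)\|\lesssim1,\qquad \|q^k\|\lesssim1,\qquad P_kF(q^k)=q^k,$$
*and, for $k\le K$, $\ q^k_k=h$ and $\|q^k-q^{k+1}\|\lesssim h$.*

*Proof.* Identify $\xi\in\ell^2$ with $\sum_{l\ge1}\xi_lz^l$ in $L^2$ of the unit circle, and let $P_k$ retain the frequencies $l\ge k$. Put $s=\frac12-\theta$, $c=\cos\pi s$ and $W(z)=(1-z)^s$. Since $0\le s<1/2$, both $W$ and $1/W$ belong to the Hardy space $H^2$, and they have real coefficients. Define
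$$F(\xi)=P_1\Big[c\,h\,\overline W\sum_{l=1}^Kz^l+\Big(1-c\frac{\overline W}W\Big)\xi\Big],\qquad q^k=\frac hW\sum_{l=k}^Kz^l.$$
The function $\overline W/W$ has modulus one and argument in $[-\pi s,\pi s]$. Hence $|1-c\overline W/W|^2\le1-c^2=\kappa^2$, and $F$ is a $\kappa$-contraction.

The difference $F(q^k)-q^k=P_1[c\,h\overline W\sum_{l=1}^{k-1}z^l]$ has no frequency $l\ge k$, so $P_kF(q^k)=q^k$. Also $q_k^k=h$ and $\|q^k-q^{k+1}\|=h\|1/W\|$. Finally,
$$\|F(0)\|^2\lesssim h^2\int_0^\pi\omega^{2s}\min\{K^2,\omega^{-2}\}\,d\omega\lesssim h^2K^{1-2s}=1,$$
and $\|q^k\|\le\|F(0)\|/(1-\kappa)$. □

We shall make the iteration pass near $q^1,q^2,\dots$ in turn. While it is near $q^k$, changes in $t_n$ convert part of the coordinate $q^k_k$ into an oscillation of period two. A shift operator stores this oscillation until the next one has been created.

**Definition 3.1.** Let $\{\alpha_n\}$ be as in Theorem 3.2, $L\ge1$ and $0<\eta\le1/2$. An $(L,\eta)$-*plan* consists of nonnegative integers $n_j,\ell_j$, numbers $\sigma_j>0$, numbers $1\ge\tau_0\ge\tau_1\ge\dots>0$, and pulses $p_n\ge0$ that vanish for odd $n$ and for $n<n_0$. For all $j\ge0$ we require:

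$(P_1)$ $n_j'$ and $n_{j+1}=n_j^+$ are given by (2.3) with $\sigma=\sigma_j$; moreover, $\alpha_{n_0}\le\frac12$ and $\sigma_j^2\le\eta^44^{-j}\alpha_{n_j}$.

$(P_2)$ $\sum_{l=m}^{n-1}p_l\le L(1+\Lambda(m,n))$ whenever $m<n$.

$(P_3)$ $n_j<\ell_j\le n_j+\sigma_j^{-2}/4$, $\ \Lambda(n_j,\ell_j)\le L$, and
$$\sum_{m=n_j}^{n-1}p_m\Pi(m,n)\ge1/L\qquad(\ell_j\le n\le n_{j+1}).$$

The parameters of the plan are $r_n=a$ and
$$t_n=1\quad(n<n_0),\qquad t_n=\frac{\tau_j}{1+p_n/\sigma_j}\quad(n_j\le n<n_{j+1}).\tag{3.4}$$

**Lemma 3.5.** *For each $L\ge1$ there are $\eta\in(0,1/2]$ and $c_*>0$, depending only on $L$ and $\kappa$, with the following property. For every $(L,\eta)$-plan and every integer $K_*\ge1$, there is a normalized problem with $C=H$, $A=B=0$, linear $T_n=T$ and affine $f$ whose iterates under the parameters of the plan satisfy*
$$\|x_n-Tx_n\|\ge c_*\,\alpha_{n_0-1}^{3/2}\,K_*^{-\theta}\qquad(0\le n\le n_{K_*}).$$
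*Here $\alpha_{-1}=1$.*

*Proof.* We use $\phi(x,y)=a^{-1}\langle Jx,y-x\rangle$ with $J$ bounded and skew-adjoint. Such bifunctions also provide the extremal examples for vanishing resolvent parameters in [17]. Then $G=I$, $Q_a=(I+J)^{-1}$, $0\in\Gamma$ and
$$S_n=(I+J/t_n)^{-1}.$$
Problems of this form can be combined by orthogonal sums. Multiplying $x_0$ and $f(0)$ by a scalar multiplies all iterates by that scalar. Until $\eta$ is fixed in Step 4, implied constants depend only on $L$ and $\kappa$.

By $(P_1)$ and (2.4),
$$\sigma_j\le\eta^22^{-j},\qquad\sigma_{j+1}\le\eta^22^{-j-1}\sigma_j.\tag{3.5}$$
By $(P_2)$, $p_n\lesssim1$. Grouping the indices $m$ according to the integer part of $\Lambda(m+1,n)$, we also obtain
$$\sum_{m<n}(\alpha_m+p_m)\prod_{l=m+1}^{n-1}\big(1-(1-\kappa)\alpha_l\big)\lesssim1.\tag{3.6}$$

**Step 1. The construction.** Let $M\ge3$ be the least integer with $e^{-(1-\kappa)(M-2)}\le\eta^2$. Fix $\iota\in\{0,\dots,M-1\}$ and $K\ge1$, and take $h,F,q^k$ from Lemma 3.4. For $k\ge1$ put
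$$j(k)=\iota+(k-1)M,\quad\varepsilon_k=\eta\tau_{j(k)}\sigma_{j(k)},\quad\delta_k=\eta^2\sigma_{j(k)}^2,\quad\chi_k=\eta^22^{-k}.$$
Let $H$ be the real Hilbert space of square summable pairs $(z,w)$, where $z=(z_k)_{k\ge1}$ is complex and $w=(w_{k,l})_{k\ge1,\,l\ge0}$ is real. Define $T(z,w)=(z',w')$ by
$$z_k'=(1-\delta_k)\overline{z_k},\qquad w'_{k,0}=-\sqrt{\delta_k}\operatorname{Im}z_k,\qquad w'_{k,l+1}=-w_{k,l}.$$
This mapping is nonexpansive because $(1-\delta_k)^2+\delta_k\le1$. Put
$$J(z,w)=\big((-\mathrm i\varepsilon_kz_k)_k,0\big),\qquad f(z,w)=(F(\operatorname{Re}z),0),\qquad x_0=(q^1,0).$$
Let $\zeta_n$ be the $z$-component of $x_n$ for even $n$, and its complex conjugate for odd $n$. Then $\|\zeta_n\|\lesssim1$ and
$$\zeta_{n+1}=\alpha_nF(\operatorname{Re}\zeta_n)+(1-\alpha_n)U_n\zeta_n,\tag{3.7}$$
where $U_n$ is diagonal with entries
$$U_{n,l}=\frac{1-\delta_l}{1-\mathrm i(-1)^n\varepsilon_l/t_n}.$$

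**Step 2. Earlier coordinates disappear.** We claim that
$$\|(I-P_k)\zeta_n\|\lesssim\chi_k\qquad(k\ge2,\ n\ge n_{j(k-1)+2}).\tag{3.8}$$
Let $j=j(k-1)\ge k-2$. On the coordinates below $k$, the norm of $U_n$ is at most $1-\delta_{k-1}$. From time $n'_{j+1}$ on, $\alpha_n\le\sigma_{j+1}^2$, and at least $\sigma_{j+1}^{-2}$ steps pass between $n_{j+1}'$ and $n_{j+2}$. By (3.7) and (3.5), the left side of (3.8) is
$$\lesssim\frac{\sigma_{j+1}^2}{\delta_{k-1}}+\exp\Big(-\frac{\delta_{k-1}}{\sigma_{j+1}^2}\Big)\le\frac{2\sigma_{j+1}^2}{\eta^2\sigma_j^2}\lesssim\chi_k .$$
For $k=1$, the left side is zero for all $n$.

**Step 3. A comparison sequence.** Write $(-1)^n\varepsilon_l/t_n=\vartheta_{n,l}+\psi_{n,l}$, where
$$\vartheta_{n,l}=\frac{(-1)^n\varepsilon_l}{\tau_j},\qquad\psi_{n,l}=\frac{\varepsilon_lp_n}{\tau_j\sigma_j}\qquad(n_j\le n<n_{j+1}),$$
and $\vartheta_{n,l}=(-1)^n\varepsilon_l$, $\psi_{n,l}=0$ for $n<n_0$. Starting from $\Theta_{0,l}=\Psi_{0,l}=0$, define
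$$\Theta_{n+1,l}=\Theta_{n,l}+\vartheta_{n,l},\qquad\Psi_{n+1,l}=(1-\alpha_n)(\Psi_{n,l}+\psi_{n,l}).$$
The numbers $\vartheta_{n,l}$ alternate in sign and have nondecreasing modulus. Hence
$$|\Theta_{n,l}|\le\eta\sigma_{j(l)}\lesssim\chi_l\qquad(n\le n_{j(l)+1}).$$
By $(P_1)$, (3.5) and (3.6), we also have the following bounds.

* If $n<n_{j(l)}$, then $\delta_l+\vartheta_{n,l}^2\lesssim\chi_l\alpha_n$, $\ \psi_{n,l}\lesssim\chi_lp_n$ and $0\le\Psi_{n,l}\lesssim\chi_l$.
* If $n_{j(l)}\le n<n_{j(l)+1}$, then $\delta_l=\vartheta_{n,l}^2=\eta^2\sigma_{j(l)}^2$, $\ \psi_{n,l}=\eta p_n$, and $\Psi_{n,l},\Psi_{n+1,l}$ are nonnegative and $O(\eta)$.

Let $\zeta_n^k$ be the vector with coordinates $q^k_l\,e^{\mathrm i(\Theta_{n,l}+\Psi_{n,l})}$. For real $x$,
$$|(1-\mathrm ix)^{-1}-e^{\mathrm ix}|\le2x^2,\qquad|\alpha_n+(1-\alpha_n)e^{\mathrm ix}-e^{\mathrm i(1-\alpha_n)x}|\le\alpha_nx^2.$$
Thus coordinate $l$ of $\alpha_nq^k+(1-\alpha_n)U_n\zeta_n^k-\zeta_{n+1}^k$ has modulus
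$$\lesssim|q_l^k|\Big(\delta_l+\vartheta_{n,l}^2+\psi_{n,l}^2+\alpha_n\big(|\Theta_{n+1,l}|+(\Psi_{n,l}+\psi_{n,l})^2\big)\Big).$$
Coordinate $l$ of $\operatorname{Re}\zeta_n^k-q^k$ has modulus at most $|q_l^k|(\Theta_{n,l}+\Psi_{n,l})^2$.

Put $e_n^k=\|P_k\zeta_n-\zeta_n^k\|$. Since $P_kF(q^k)=q^k$,
$$\|P_kF(\operatorname{Re}\zeta_n)-q^k\|\le\kappa\big(e_n^k+\|(I-P_k)\zeta_n\|+\|\operatorname{Re}\zeta_n^k-q^k\|\big).$$
Combining these estimates with (3.7) and (3.8), we get, for $k\le K$,
$$
\begin{aligned}
e_{n+1}^k\le{}&(1-(1-\kappa)\alpha_n)e_n^k+O\big(\chi_k(\alpha_n+p_n)\big)\\
&+\mathbf 1_{\{n\ge n_{j(k)}\}}\,O\big(\eta^2h(\sigma_{j(k)}^2+\alpha_n+p_n)\big).
\end{aligned}\tag{3.9}
$$
This holds for $n_{j(k-1)+2}\le n<n_{j(k)+1}$ if $k\ge2$, and for $0\le n<n_{j(1)+1}$ if $k=1$.

**Step 4. The iterates follow the comparison sequence.** Let $\Delta_k=e^k_{n_{j(k)}}$. Since $e_0^1=0$, (3.9) and (3.6) give $\Delta_1\lesssim\chi_1$.

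For $k<K$ and $n_{j(k)}\le n\le n_{j(k+1)}$, put $\tilde e_n=\|P_k\zeta_n-\zeta_n^{k+1}\|$. At the first of these times, $\tilde e_n\le\Delta_k+O(h)$. Moreover,
$$\|P_kF(q^{k+1})-q^{k+1}\|\le2\|q^k-q^{k+1}\|\lesssim h.$$
The calculation of Step 3, with $\zeta^{k+1}_n$ in place of $\zeta^k_n$, therefore gives
$$\tilde e_{n+1}\le(1-(1-\kappa)\alpha_n)\tilde e_n+O\big(h\alpha_n+\chi_k(\alpha_n+p_n)\big)\qquad(n_{j(k)}\le n<n_{j(k+1)}).$$
By (3.6), $e_n^{k+1}\le\tilde e_n\le\Delta_k+O(h+\chi_k)$ on this interval.

Now apply (3.9) for $k+1$ from time $n_{j(k)+2}$ to time $n_{j(k+1)}$. The weights between these times sum to at least $M-2$, so
$$\Delta_{k+1}\le\eta^2\Delta_k+O(\eta^2h+\chi_k).$$
As $\eta^2\le1/4$, induction yields $\Delta_k\lesssim\eta^2h+\chi_k$.

Suppose that $K/2<k\le K$, so that $\chi_k\lesssim\eta^2h$. Put $j=j(k)$ and
$$n^*=n_j'+\lfloor\sigma_j^{-2}\rfloor\le n_{j+1}.$$
For $n_j\le n<n_j'$ we have $\sigma_j^2<\alpha_n$, while $(n^*-n_j')\sigma_j^2\le1$. Hence (3.9) and (3.6) give $e_n^k\lesssim\eta^2h$ for $n_j\le n\le n^*$.

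By $(P_3)$, $\eta/L\le\Psi_{n,k}\lesssim\eta$ for $\ell_j\le n\le n^*$. Also $|\Theta_{n,k}|\lesssim\eta^2$ and $q_k^k=h$. We can therefore fix $\eta$, depending only on $L$ and $\kappa$, so small that
$$\operatorname{Im}\zeta_{n,k}\ge h\sin(\Theta_{n,k}+\Psi_{n,k})-e_n^k\ge\frac{\eta h}{2L}\qquad(\ell_j\le n\le n^*).\tag{3.10}$$

**Step 5. The residual stays large.** For the same $k$ and $j$, we claim that
$$\|x_n-Tx_n\|\gtrsim K^{-\theta}\qquad(\ell_j\le n\le\ell_{j+1}).\tag{3.11}$$
The imaginary part of the coordinate $z_k$ of $x_n-Tx_n$ is $(2-\delta_k)(-1)^n\operatorname{Im}\zeta_{n,k}$. Thus (3.10) proves the claim for $n\le n^*$.

For later times we use the stored oscillation. By the definitions of $T$ and $f$, for $1\le m\le n$ the coordinate $w_{k,n-m}$ of $x_n$ equals
$$(-1)^n\,\Pi(m,n)\frac{\sqrt{\delta_k}}{1-\delta_k}\operatorname{Im}\zeta_{m,k}.$$
Let $n^*\le n\le\ell_{j+1}$ and $\max\{\ell_j,n_j'\}\le m\le n^*$. Then $\Lambda(m,n)\le L+2$, so $\Pi(m,n)\ge e^{-2(L+2)}$. By (3.10), these coordinates have a common sign and modulus $\gtrsim\sigma_jh$. They contain at least $\sigma_j^{-2}/2$ adjacent pairs, and the sum of each pair is a coordinate of $x_n-Tx_n$. This proves (3.11).

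**Step 6. Covering all times.** Form the orthogonal sum of the preceding problems over $0\le\iota<M$ and over all powers of two $K<2K_*$, scaling each by $(K/K_*)^\theta$. The squares of these factors have bounded sum, so $\|x_0\|+\|f(0)\|\lesssim1$. Every $j<K_*$ occurs in (3.11) for some summand. Hence $\|x_n-Tx_n\|\gtrsim K_*^{-\theta}$ for $\ell_0\le n\le n_{K_*}$.

To cover $n\le\ell_0$, add one more summand. On $\ell^2(\{0,1,\dots\})$, let $T$ be the right shift, let $J=0$, and let $f\equiv x_0$ be the first basis vector. Put $m=\min\{n,n_0\}$ and $\bar\alpha=\alpha_{n_0-1}$. The coordinates of $x_n$ from position $n-m$ on are $\Pi(m,n)$ times nonnegative numbers with sum one, and $\Pi(m,n)\ge e^{-2L}$. The first of these numbers is $\alpha_{m-1}\ge\bar\alpha$. One of the next $\lceil2/\bar\alpha\rceil$ is at most $\bar\alpha/2$. The Cauchy–Schwarz inequality gives $\|x_n-Tx_n\|\gtrsim\bar\alpha^{3/2}$.

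A final scaling by a constant normalizes the problem. □

### Proof of Theorem 3.1

Normalize the problem with $p=q$, and apply (3.1) with $z=q$. For fixed $m$ we have $\Omega\to0$ as $k\to\infty$. Hence, for a constant $M_0$,
$$\limsup_k\|x_k-q\|^2\lesssim\rho_m+\sup\{\langle f(q)-q,x-q\rangle:x\in X,\ R(x)\le M_0\rho_m^{1/4}\}.$$
Now $\rho_m\to0$. By Lemma 2.2, if a sequence in $X$ has residuals tending to zero, its weak cluster points lie in $\Gamma$. On $\Gamma$ we have $\langle f(q)-q,x-q\rangle\le0$. Since $X$ is weakly compact, the right side tends to zero as $m\to\infty$. □

### Proof of Theorem 3.2

**Step 1. Nested approximate solution sets.** Put $\sigma_j=\alpha_{m_j}b_{m_j}$. By (2.4),
$$\sigma_{j+1}\le\alpha_{m_{j+1}}\le\sigma_j^2,\qquad\sigma_j\le b^{2^j}.\tag{3.12}$$
Let $\bar x_j$ be given by Lemma 3.2 with $m=m_j$ and $k=m_{j+1}$. Here $\rho_m=2\alpha_m$, so $R(\bar x_j)\le M_0\alpha_{m_j}^{1/4}$ for a constant $M_0$. Let $X_j$ be the closed convex hull of
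$$\{x\in X:R(x)\le M_0\alpha_{m_j}^{1/4}\}.$$
These sets decrease, and $\bar x_j\in X_j$. Take $q_j,g_j,D_j$ from Lemma 3.3.

By (2.2), $R\lesssim\alpha_{m_j}^{1/8}$ on $X_j$. Hence (3.12) gives $R(q_{j+5})\lesssim\sigma_{j+1}^2$. For $z=q_{j+5}$ and $n<m_{j+1}$, Lemma 3.1(iii) yields
$$\frac{\|TS_nz-z\|}{\alpha_n}\lesssim\frac{R(z)}{\alpha_nb_n}\lesssim\sigma_{j+1}\le\alpha_{m_j}.$$

**Step 2. The upper bound.** Keep $z=q_{j+5}$. Since $\bar x_j\in X_j$ and $I-f$ is $2$-Lipschitz,
$$\langle f(z)-z,\bar x_j-z\rangle\le2\|z-q_j\|\,\|\bar x_j-z\|+\langle g_j,z-q_j\rangle.$$
Splitting $z-q_j$ into its five increments shows that
$$\|z-q_j\|^2+\langle g_j,z-q_j\rangle\lesssim D_j+\dots+D_{j+4}.$$
The term $-\|\bar x_j-z\|^2$ in (3.1) absorbs the mixed product. With $\Delta_j=\|x_{m_j}-q_{j+5}\|$, we get
$$\|x_{m_{j+1}}-q_{j+5}\|^2\le e^{-c}\Delta_j^2+O(D_j+\dots+D_{j+4}+\alpha_{m_j}).$$
By Young's inequality,
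$$\Delta_{j+1}^2\le e^{-c/2}\Delta_j^2+O(D_j+\dots+D_{j+5}+\alpha_{m_j}).$$
Sum over $j$, and use Lemma 3.3, (3.12) and $R(x_{m_j})\le6\Delta_j+R(q_{j+5})$. The result is
$$\sum_{j<K}R(x_{m_j})^2\lesssim K^{1-2\theta}.$$
Taking $K=K(N)$ gives $E(N)\lesssim K(N)^{-\theta}$.

**Step 3. The lower bound.** Let $L=24/(1-b)$, and take $\eta$ from Lemma 3.5. Let $n_0$ be the first index with $\alpha_{n_0}\le\eta^4$. Generate $n_1,n_2,\dots$ by the checkpoint rule, and now put
$$\sigma_j=\alpha_{n_j}b_{n_j},\qquad\tau_j=1,\qquad\ell_j=n_j+2\lceil1/\alpha_{n_j}\rceil.$$
For even $n\in[n_j,n_{j+1})$, set
$$p_n=\frac{1-b}2\big(\alpha_n+\alpha_{n_j}\mathbf 1_{\{n<\ell_j\}}\big).$$

We check that this is an $(L,\eta)$-plan. Since $\alpha_{n_j}\le(\eta^4)^{2^j}\le\eta^44^{-j}$, condition $(P_1)$ holds. An interval $[m,n)$ meets at most $2+\Lambda(m,n)$ of the intervals $[n_j,n_{j+1})$, which gives $(P_2)$. The first two parts of $(P_3)$ follow from $\ell_j-n_j\le4/\alpha_{n_j}$ and $\alpha_{n_j}\le1/16$.

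For the last part, let $\ell_j\le n\le n_{j+1}$. Comparing each odd index with its predecessor gives
$$1-\Pi(n_j,n)=\sum_{m=n_j}^{n-1}\alpha_m\Pi(m+1,n)\le\alpha_{n_j}+6\sum_{\substack{n_j\le m<n\\ m\text{ even}}}\alpha_m\Pi(m,n).$$
The sum of $\alpha_{n_j}\Pi(m,n)$ over even $m\in[n_j,\ell_j)$ is at least $\Pi(n_j,n)$. Hence the sum in $(P_3)$ is at least $\frac{1-b}2\cdot\frac{1-\alpha_{n_j}}6\ge1/L$.

The parameters (3.4) are admissible, because for $n_j\le n<n_{j+1}$,
$$1\le\frac1{t_n}\le1+\frac{1-b}{b_{n_j}}\le\frac1{b_{n_j}}\le\frac1{b_n}.$$
Finally, $\alpha_{n_0-1}>\eta^4$, and monotonicity of the checkpoint rule gives $n_{K(N)}\ge m_{K(N)}>N$. Lemma 3.5 with $K_*=K(N)$ completes the proof. □

**Remark 3.1.** The same iterates arise with $\phi=0$, $B=0$ and $A=\nu^{-1}(I-(I+J)^{-1})$, which is $\nu$-inverse strongly monotone. For $\nu\ge\alpha$, the lower bound therefore also applies to the method without an equilibrium problem in [19, Corollary 3.1].

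**Remark 3.2.** If $T$ is averaged, a positive multiple of $\|y_n-Ty_n\|^2$ can be added to the decrease in Lemma 3.1(i). For $\alpha_n=1/(n+2)$, summing over $N/2\le n\le N$ then gives $\min_{n\le N}R(x_n)=O(N^{-1/2})$ for all $t_n\in(0,1]$, with a constant depending on the averaging constant. So the general nonexpansive setting of [19, Theorem 3.1] has a very different worst case from the averaged setting.

## 4. Applications

We first show that bounded variation does not improve the order when $t_n$ is allowed to be small enough.

**Theorem 4.1.** *In Theorem 3.2, let $\alpha_n=1/(n+2)$, and suppose that $b_n\le(n+1)^{-\gamma}$ for some $\gamma>1/2$. Restrict the supremum defining $E(N)$ to*
$$r_n=a,\qquad\sum_{n\ge0}|t_{n+1}-t_n|\le2.$$
*The restricted supremum still has order $K(N)^{-\theta}$, with constants that may also depend on $\gamma$.*

*Proof.* Only the lower bound needs proof. Choose $\epsilon\in(0,1/2)$ with $\gamma':=2(1-\epsilon)\gamma>1$. Starting from a large integer $n_0$, put
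$$\sigma_j=b_{n_j}^{1-\epsilon},\qquad\tau_j=2b_{n_j}^{\epsilon},\qquad\ell_j=n_j+2,\qquad n_{j+1}=n_j^+,$$
where (2.3) is used with $\sigma=\sigma_j$. For $n\ge n_0$, let $p_n=1$ if $n$ is a power of two or the first even integer of some interval $[n_j,n_{j+1})$. Let $p_n=0$ otherwise.

Condition $(P_2)$ holds with an absolute constant $L\ge2$, because the weights between consecutive powers of two sum to at least $1/3$. Take the corresponding $\eta$ from Lemma 3.5. By (2.4),
$$n_{j+1}\ge\sigma_j^{-2}\ge\max\{(n_j+1)^{\gamma'},\,1/b_{n_j}\}.\tag{4.1}$$
Thus $(P_1)$ and $\tau_0\le1$ hold when $n_0$ is large in terms of $\gamma$ and $\kappa$. For $\ell_j\le n\le n_{j+1}$, there is a pulse at some $m\in[n_j,n)$ with $m\ge n/2$. Since $\Pi(m,n)=(m+1)/(n+1)\ge1/2$, condition $(P_3)$ holds as well.

On $[n_j,n_{j+1})$ we have $t_n\ge\tau_j\sigma_j/2=b_{n_j}\ge b_n$. Since $n_{j+1}\le4\sigma_j^{-2}$, this interval contains $O(\log(1/b_{n_j}))$ pulses. Each adds at most $2\tau_j$ to the variation. Therefore
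$$\sum_n|t_{n+1}-t_n|\le1+O\Big(\sum_jb_{n_j}^{\epsilon}\log(1/b_{n_j})\Big)\le2$$
for large $n_0$, by (4.1) and $b_n\le(n+1)^{-\gamma}$.

For harmonic weights, the checkpoint rule sends $m$ to an integer at most
$$4\big((m+2)/b_m\big)^2.\tag{4.2}$$
By (4.1), there is an integer $s$, depending only on $\gamma$, such that $n_{j+s}$ exceeds (4.2) evaluated at $m=n_j$. Induction gives $n_{sj}\ge m_j$. Apply Lemma 3.5 with $K_*=sK(N)$. □

Next we show that no other nonincreasing choice of weights gives a better order.

**Corollary 4.1.** *Fix $\{b_n\}$ as in Theorem 3.2, and let $E^*(N)$ be the value of $E(N)$ for $\alpha_n=1/(n+2)$. Then $E(N)\gtrsim E^*(N)$, uniformly over all nonincreasing weights satisfying $(B_1)$.*

*Proof.* Let $m_i^*$ and $K^*$ refer to harmonic weights. For the given weights, put $V_j=(\alpha_{m_j}b_{m_j})^{-2}$. By (2.4), $m_{j+1}\ge V_j$ and $\alpha_{m_{j+1}}\le1/V_j$. Hence
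$$V_{j+1}\ge\big(V_j/b_{\lceil V_j\rceil}\big)^2.$$
By (3.12), $V_{j_0}\ge4$ for some $j_0$ depending only on $b$. If $V_j\ge\max\{m,4\}$, then $V_{j+2}\ge(V_j/b_m)^4$, which exceeds (4.2). It follows that $m_{j_0+2i+1}\ge V_{j_0+2i}\ge m_i^*$ for all $i$. Thus $K(N)\le j_0+2K^*(N)+1$, and Theorem 3.2 applies. □

## 5. Examples

**Example 5.1.** Table 5.1 evaluates Theorem 3.2 for several parameter choices. The third column follows from (2.3) by comparing sums with integrals. In this section the constants may depend on the chosen sequences, and $N\to\infty$.

Table 5.1: Worst-case orders, with $\theta=\arccos(\kappa)/\pi$.

| $\alpha_n$ | $b_n$ | Growth of checkpoints | Order of $E(N)$ |
|---|---|---|---|
| $(n+2)^{-s}$, $0<s\le1$ | $b(n+1)^{-\gamma}$, $\gamma\ge0$ | $\log m_{j+1}\sim2(1+\gamma/s)\log m_j$ | $(\log\log N)^{-\theta}$ |
| $1/\log(n+3)$ | $b$ | $\log\log m_{j+1}\sim2\log\log m_j$ | $(\log\log\log N)^{-\theta}$ |
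| $1/(n\log n\log\log n)$ for large $n$ | $b$ | $\log\log m_{j+1}\sim e\log\log m_j$ | $(\log\log\log N)^{-\theta}$ |
| $1/(n+2)$ | $2^{-n-1}$ | $\log m_{j+1}\sim m_j\log4$ | $(\log^*N)^{-\theta}$ |

Here $\log^*N$ is the number of applications of $\log_2$ needed to reduce $N$ to at most one.

**Example 5.2.** Theorem 4.1 applies to the last row with $\gamma=1$. Its examples satisfy every hypothesis of [19, Theorem 3.1] except $\inf t_n>0$, and they converge strongly by Theorem 3.1. Nevertheless, the least $N$ that guarantees $\min_{n\le N}R(x_n)\le\varepsilon$ on this class satisfies
$$\log^*N\asymp\varepsilon^{-\pi/\arccos\kappa}\qquad(\varepsilon\to0).$$
The height of the corresponding tower has order $\varepsilon^{-2}$ for constant $f$, and order $\varepsilon^{-3}$ for $\kappa=1/2$.

## 6. Conclusions

For strong convergence of (1.1), condition $(B_3)$ can be replaced by $t_n\in(0,1]$. For one nonexpansive mapping, nonincreasing weights and $r_n\in[a,a']$, allowing all $t_n\in[b_n,1]$ gives the worst-case residual order $K(N)^{-\arccos(\kappa)/\pi}$. The two parameter sequences determine $K$, and the contraction constant determines the exponent. The lower bounds concern the method (1.1) and use infinite-dimensional examples. We have not determined the order in a fixed finite dimension, or whether nonmonotone weights can improve it.

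## References

[1] K. Aoyama, Y. Kimura, W. Takahashi and M. Toyoda, Approximation of common fixed points of a countable family of nonexpansive mappings in a Banach space, *Nonlinear Anal.* **67** (2007), 2350–2360.

[2] J.-B. Baillon, Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert, *C. R. Acad. Sci. Paris Sér. A* **280** (1975), 1511–1514.

[3] E. Blum and W. Oettli, From optimization and variational inequalities to equilibrium problems, *Math. Student* **63** (1994), 123–145.

[4] G. Cai, Y. Shehu and O.S. Iyiola, The modified viscosity implicit rules for variational inequality problems and fixed point problems of nonexpansive mappings in Hilbert spaces, *RACSAM* **113** (2019), 3545–3562.

[5] L.C. Ceng, C. Wang and J.C. Yao, Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities, *Math. Methods Oper. Res.* **67** (2008), 375–390.

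[6] P.L. Combettes and S.A. Hirstoaga, Equilibrium programming in Hilbert spaces, *J. Nonlinear Convex Anal.* **6** (2005), 117–136.

[7] M. Feischl, Inf-sup stability implies quasi-orthogonality, arXiv:2008.12198.

[8] M. Feischl and D. Niederkofler, Quasi-orthogonality is a geometric property, arXiv:2611.25919.

[9] P. Firmino and L. Leuştean, Quantitative results on a generalized viscosity approximation method, arXiv:2512.09968.

[10] T. Gantumur, Projection geometry and relaxed quasi-orthogonality for inf-sup stable Galerkin methods, arXiv:2609.16265.

[11] K. Goebel and W.A. Kirk, *Topics in Metric Fixed Point Theory*, Cambridge University Press, 1990.

[12] Y. Ke and C. Ma, The generalized viscosity implicit rules of nonexpansive mappings in Hilbert spaces, *Fixed Point Theory Appl.* **2015**:190 (2015).

[13] A. Moudafi, Viscosity approximation methods for fixed-points problems, *J. Math. Anal. Appl.* **241** (2000), 46–55.

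[14] S. Sabach and S. Shtern, A first order method for solving convex bilevel optimization problems, *SIAM J. Optim.* **27** (2017), 640–660.

[15] N. Shioji and W. Takahashi, Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces, *Proc. Amer. Math. Soc.* **125** (1997), 3641–3645.

[16] E. Sulaver, Strong viscosity convergence and weight-dependent rates for countable $W$-mapping systems, arXiv:2612.42517.

[17] E. Sulaver, Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations, arXiv:2612.09454.

[18] S. Takahashi and W. Takahashi, Viscosity approximation methods for equilibrium problems and fixed point problems in Hilbert spaces, *J. Math. Anal. Appl.* **331** (2007), 506–515.

[19] M. Yazdi and S. Hashemi Sababe, A hybrid viscosity approximation method for a common solution of a general system of variational inequalities, an equilibrium problem, and fixed point problems, *J. Comput. Math.* **41** (2023), 153–172.
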